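# A DIMENSION THRESHOLD FOR PERTURBATIONS THAT REPLACE THE DIFFERENTIABILITY TEST IN GRADIENT SAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Helou, Santos and Simões removed the differentiability test from gradient sampling by adding to the search direction a vector drawn uniformly from a ball of $\mathbb R^n$. We ask which other distributions achieve this from almost every starting point. For the nonnormalized Euclidean method with $n\ge2$, whose sampling radius is reduced at least as fast as its stationarity tolerance, the critical Hausdorff dimension is $n-1$. If the distribution charges a set of finite $(n-1)$-dimensional measure, there is a nearly quadratic function on which the method reaches a point of nondifferentiability with probability one, from every start other than the minimizer. This applies to the uniform distribution on a sphere, which nevertheless suffices when the gradient is locally Lipschitz on an open set of full measure. We also construct singular distributions that suffice for every locally Lipschitz function. Their supports have dimension $n-1$ if $n\ge3$, and dimension arbitrarily close to $1$ if $n=2$.

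**Key words.** nonsmooth optimization, gradient sampling, differentiability test, Hausdorff dimension, Nikodym sets

**AMS subject classifications.** 65K10, 90C26, 28A78

## 1. Introduction.

A locally Lipschitz function $f:\mathbb R^n\to\mathbb R$ has a gradient at almost every point, so an algorithm with a random start can take its first step. Its later iterates, however, are computed from $f$, and $f$ may steer them into the null set where the gradient does not exist.

The gradient sampling method (GS) of Burke, Lewis and Overton [7], further analyzed by Kiwiel [14], handles this danger by testing differentiability at each iterate. Such a test can seldom be implemented. Helou, Santos and Simões [11, 12] replaced it by a random perturbation of the search direction, uniform in a ball, and showed in [12] that the unperturbed method can meet a nondifferentiable point with positive probability. There are also variants that dispense with the gradient at the current iterate (see [6, Section 4.2]). Here we consider the method that keeps it.

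A different remedy is known for gradient descent and its stochastic versions. If $f$ is $C^2$ near almost every point, then a random start and a generic step size keep the iterates out of any given null set [4, Propositions 3 and 4]; see also [5, 16]. The perturbation of [11] needs neither second derivatives nor a generic step size, but its analysis uses a density on $\mathbb R^n$. We know of no earlier result that says how much of this randomness is necessary.

Our aim is to settle that question for the nonnormalized Euclidean version of the method. We replace the uniform distribution by a probability measure $\mu$ and prove three results, all under a condition that makes the line search finite (Assumption 2.1).

- Suppose that $\mu$ charges a set of finite $(n-1)$-dimensional measure, and that the sampling radius is reduced at least as fast as the stationarity tolerance. Then the method breaks down with probability one on a suitable function, from every start other than its minimizer (Theorem 3.1). Outside a closed null set, the gradient of this function is locally Hölder continuous with every exponent below one.
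- The uniform distribution on a sphere prevents breakdown, from almost every start, if the gradient is locally Lipschitz outside a closed null set (Theorem 4.1). Thus the exponent in Theorem 3.1 cannot be raised to one.
- A slightly blurred sphere prevents breakdown, from almost every start, for all locally Lipschitz functions (Theorem 4.2). For $n\ge3$ the blurring need not increase the Hausdorff dimension, and for $n=2$ the increase can be arbitrarily small.

The value $n-1$ comes from the form of the step in [11]. The new iterate is $p-\rho\zeta$, where $\zeta$ has law $\mu$, and the old iterate lies on a sphere determined by $(p,\rho)$ and the sampled gradients. Hence the objective can erase $n-1$ dimensions of the randomness of the old iterate, but not the last one.

Several ideas are borrowed from geometric measure theory. The digit expansion in Lemma 3.1 follows the Kakeya constructions of Sawyer [19] and Keich [13], and its purpose is that of the Nikodym-type constructions in [8, 10]. Gradients are prescribed on large sets by the technique of Alberti [1], in the Hölder form due to Balogh [3]. The fact that a family of spheres of dimension greater than one covers positive volume is due to Wolff [20] in the plane and to Oberlin [17] in higher dimensions. Thin measures with Fourier decay go back to Salem [18].

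Section 2 states the algorithm and the results that we quote. Section 3 proves the lower bound, Section 4 proves the two positive results, and Section 5 concludes. We use the following notation:

- $\mathcal B(x,r)$ is the closed Euclidean ball, and all cubes are closed;
- $\operatorname{Vol}$ is Lebesgue measure, and a null set is a set of volume zero;
- $\mathcal H^{n-1}$ is Hausdorff measure and $\dim$ is Hausdorff dimension;
- $\overline\partial f$ is the Clarke subdifferential;
- $\widehat\sigma(\omega)=\int e^{-i\omega^Tx}\,d\sigma(x)$;
- $C$ is a positive constant that may change from line to line.

## 2. Basic Concepts.

Throughout, $n\ge2$ and $f$ is locally Lipschitz. We call $f$ *admissible* if it is continuously differentiable on an open set $\mathcal D$ of full measure. This is the class covered by the standard convergence theory of GS [6, Theorem 3.1].

**Algorithm 2.1.**

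> **Step 0.** Fix $x_0\in\mathbb R^n$, $m\ge1$, $\nu_0,\epsilon_0>0$, numbers $\theta_\nu,\theta_\epsilon,\gamma,\beta,c\in(0,1)$, tolerances $\Delta_k\ge0$ and a Borel probability measure $\mu$ on $\mathcal B(0,c)$. Let $k=0$.
>
> **Step 1.** Draw $u_{k1},\dots,u_{km}$ uniformly from $\mathcal B(0,1)$ and $\zeta_k$ from $\mu$, independently of each other and of the past. Put $x_{kj}=x_k+\epsilon_ku_{kj}$.
>
> **Step 2.** Let $g_k$ be the element of least norm in the convex hull of $\nabla f(x_k),\nabla f(x_{k1}),\dots,\nabla f(x_{km})$.
>
> **Step 3 (null step).** If $\|g_k\|<\nu_k$, put $(x_{k+1},\epsilon_{k+1},\nu_{k+1})=(x_k,\theta_\epsilon\epsilon_k,\theta_\nu\nu_k)$ and go to Step 5.
>
> **Step 4 (serious step).** Put
> $$d_k=-(g_k+r_k\zeta_k),\qquad r_k=\frac{\nabla f(x_k)^Tg_k}{\|\nabla f(x_k)\|}.$$
> Let $t_k$ be the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ with $f(x_k+td_k)\le f(x_k)-\beta t\|g_k\|^2+\Delta_k$. Put $(x_{k+1},\epsilon_{k+1},\nu_{k+1})=(x_k+t_kd_k,\epsilon_k,\nu_k)$.
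>
> **Step 5.** Increase $k$ by one and return to Step 1.

For $m\ge n+1$ and uniform $\mu$, this is the method of [11] with $H_k=I$ and $\alpha_k=1$. The choice $\Delta_k=0$ gives its Step 4a, and summable positive tolerances give its Step 4b.

By Rademacher's theorem, the sampled gradients exist with probability one. If $\nabla f(x_k)$ exists as well, then $\nabla f(x_k)^Tg_k\ge\|g_k\|^2$, so a serious step satisfies
$$0<r_k\le\|g_k\|\le\|\nabla f(x_k)\|,\qquad \nabla f(x_k)^Td_k\le-(1-c)\|g_k\|^2. \tag{2.1}$$
The line search is therefore finite under the following standing hypothesis.

**Assumption 2.1** *The parameters satisfy $\beta+c<1$.*

**Definition 2.1 (Breakdown, safe measure)** *A run breaks down if it reaches a point $x_k$ at which $f$ is not differentiable. With the other parameters fixed, $\mu$ is safe for $f$ if, for almost every $x_0$, breakdown has probability zero.*

Besides textbook facts, we use three published theorems.

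**(F1)** (Besicovitch and Federer; see [15, Chapters 15 and 18].) A Borel set of finite $\mathcal H^{n-1}$ measure is the union of countably many Borel subsets of $C^1$ hypersurfaces and of a Borel set whose orthogonal projection onto almost every hyperplane has $\mathcal H^{n-1}$ measure zero.

**(F2)** (Converse of Rademacher's theorem; [2, Theorem 1.1] and [9, Theorem 1.14].) If a finite Borel measure $\pi$ on $\mathbb R^n$ is carried by a null set, then some real-valued Lipschitz function is nondifferentiable at $\pi$-almost every point.

**(F3)** (Wolff [20, Corollary 3].) If $\mathcal N\subset\mathbb R^2$ is a Borel null set, then the pairs (center, radius) of the circles that meet $\mathcal N$ in positive length form a set of Hausdorff dimension at most one.

## 3. A Lower Bound for the Perturbation.

In this section $\mu(S)>0$ for a Borel set $S$ with $\mathcal H^{n-1}(S)<\infty$. By (F1), we may take $S\subset\mathcal B(0,c)$ compact and assume one of two cases.

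**(a)** The set $S+\mathbb Re$ is null for almost every unit vector $e$.

**(b)** There are a unit vector $u$ and a function $H\in C^1(u^\perp)$ such that $\Gamma(\zeta):=u^T\zeta-H(\zeta-(u^T\zeta)u)$ vanishes on $S$, and
$$0\le A(\zeta):=\nabla\Gamma(\zeta)^T\zeta\le(1+c)/2\qquad(\zeta\in S).$$

To obtain (b) from a compact subset of a hypersurface, let $u$ be the normal at a point in the support of $\mu|_S$. At that point $|A|\le c$. Shrink $S$ around it, keep a part of positive mass on which $A\ge0$ or $A\le0$, and change the signs of $u$ and $H$ if necessary.

We fix the constants
$$\kappa=\frac{1-\beta-c}{100},\qquad s=\kappa\min\{1,\nu_0/\epsilon_0\},\qquad L=\frac2{1-c}.$$
The objective will be $f=sF$, with $F$ close to $\frac12\|x\|^2$. A serious step with $g_k=\nabla f(x_k)$ and $t_k=1$ then leads to $T_F(x_k,\zeta_k)$, where
$$T_F(x,\zeta):=x-s\big(\nabla F(x)+\|\nabla F(x)\|\zeta\big).$$

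### 3.1. Steering the Steps into a Null Set.

We say that $F$ has *focus* $p$ on a cube if $s\nabla F(x)=x-p$ there. On such a cube,
$$T_F(x,\zeta)=p-\|x-p\|\zeta. \tag{3.1}$$

The *$\eta$-core* of a cube is the concentric cube of relative volume $1-\eta$. Let $\chi_\eta$ be a smooth cutoff supported in the interior of $[-\frac12,\frac12]^n$ and equal to one near the $\eta$-core, with first and second derivatives bounded by $C/\eta$ and $C/\eta^2$. If $F$ has focus $p$ on a cube with midpoint $o$ and side $\ell$, then adding
$$\varphi(x)=-s^{-1}\chi_\eta\big((x-o)/\ell\big)\,v^T(x-o)$$
moves the focus to $p+v$ on the core. With $C$ depending only on $n$ and $s$,
$$\|\nabla\varphi\|_\infty\le C\|v\|/\eta,\qquad\|\nabla^2\varphi\|_\infty\le C\|v\|/(\eta^2\ell). \tag{3.2}$$

The first lemma shows that small movements of the focus can make the set of points (3.1) very thin.

**Lemma 3.1** *Assume case (b). Let $F$ be smooth with focus $p\notin P$ on a cube $P$. Let $0<\eta<1/4$ and $\vartheta>0$, and suppose that $\operatorname{diam}P\le\eta\operatorname{dist}(p,P)/(2L)$. There is $C$ such that, for every sufficiently small $\delta>0$, one can find a smooth $\varphi$ supported in $P$ and a finite disjoint union $E\subset P$ of cubes of diameter at most $\delta$ satisfying:*

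*i) $\|\nabla\varphi\|_\infty\le C\delta$ and $\|\nabla^2\varphi\|_\infty\le C$;*

*ii) $F+\varphi$ has a focus on each cube of $E$, and $\operatorname{Vol}(E)\ge(1-4\eta)\operatorname{Vol}(P)$;*

*iii) $\operatorname{Vol}\big(T_{F+\varphi}(E\times S)\big)\le\vartheta$.*

*Proof.* Let $K\ge2$ be an integer, to be chosen independently of $\delta$. Put $h=1/K$, $J=\lceil L/h\rceil$ and $w=(1-\eta)K^{-J}$, so that $L\le Jh\le2L$. For $i\in\{0,\dots,K-1\}^J$, define
$$a_i=\sum_{j=1}^Ji_jK^{-j}\in[0,1],\qquad b_i=h\sum_{j=1}^Jj\,i_jK^{-j}\in[0,1].$$
Let $z(x)=u^T(x-p)/\|x-p\|$ and $z_0=\max_Pz$. The bound on the diameter gives $0\le z_0-z\le\eta/(2L)$ on $P$. For $l\in\mathbb Z$, the *shell* $(l,i)$ is the set of $x\in P$ with
$$0<\frac{\|x-p\|}\delta-l-a_i+b_i\big(z_0-z(x)\big)<w. \tag{3.3}$$

We first show that the shells are disjoint. We have
$$l+a_i-b_i(z_0-z)=l+\sum_{j=1}^Ji_jK^{-j}c_j,\qquad c_j:=1-jh(z_0-z),$$
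and $1=c_0\ge c_1\ge\dots\ge c_J\ge1-\eta$. Regard $l$ as the digit in position $0$. If two indices first differ in position $q$, the corresponding sums differ by at least
$$c_qK^{-q}-c_q\sum_{q<j\le J}(K-1)K^{-j}=c_qK^{-J}\ge w,$$
which proves disjointness.

Take a grid of cubes of side $\ell=\eta w\delta/(4\sqrt n)$. On the $\eta$-core of each grid cube contained in a shell $(l,i)$, move the focus to $p_i=p+\delta b_iu$. Let $E$ be the union of these cores and $\varphi$ the sum of the added functions. Then i) follows from (3.2).

Along a ray from $p$ the function $z$ is constant. Hence the points at which the middle expression of (3.3) lies in $(\eta w/2,\,w-\eta w/2)$ for some $(l,i)$ occupy a fraction $(1-\eta)^2$ of each period of length $\delta$ along the ray. By polar coordinates, their relative volume in $P$ tends to $(1-\eta)^2$ as $\delta\to0$. For small $\delta$ that expression is $(2/\delta)$-Lipschitz on $P$, so a grid cube in $P$ containing such a point lies in a shell. The grid cubes that meet $\partial P$ have total volume $O(\delta)$. Since $(1-\eta)^3>1-4\eta$, we obtain ii).

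It remains to prove iii). Let $x\in E$ lie in the shell $(l,i)$. The number $l\delta$ is bounded above and below by positive constants depending only on $P$ and $p$. From $\|x-p_i\|=\|x-p\|-\delta b_iz(x)+O(\delta^2)$ we get, for small $\delta$,
$$\|x-p_i\|=\delta(l+a_i-b_iz_0+\tau),\qquad|\tau|\le2w.$$
For $\zeta\in S$ put $Y=\big(p-T_{F+\varphi}(x,\zeta)\big)/(l\delta)$. By (3.1),
$$Y=\zeta+\frac1l\big[(a_i-b_iz_0+\tau)\zeta-b_iu\big].$$
Write $A=A(\zeta)$ and $B=1+Az_0\in[1/L,2]$. Since $\Gamma(\zeta)=0$ and $\nabla\Gamma^Tu=1$, a first-order expansion gives
$$l\,\Gamma(Y)=Aa_i-Bb_i+A\tau+o(1)=B\sum_{j=1}^Ji_jK^{-j}\Big(\frac AB-jh\Big)+A\tau+o(1), \tag{3.4}$$
uniformly as $\delta\to0$.

Fix $l$ and a line parallel to $u$. On this line $\Gamma$ is an arclength coordinate. All $\zeta\in S$ that produce a point $Y$ on the line are within $O(\delta)$ of each other, because $S$ is a compact part of a $C^1$ graph. We may therefore treat $A$ and $B$ as constants in (3.4), at the cost of another $o(1)$.

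As $A/B\in[0,L]$, some $q\in\{1,\dots,J\}$ has $|A/B-qh|\le h$. Once $i_1,\dots,i_{q-1}$ are fixed, the remaining terms of (3.4) have total absolute value at most
$$2hK^{1-q}+4LK^{-q}+2w+o(1)\le(4L+5)\,hK^{1-q}$$
for small $\delta$. There are $K^{q-1}$ choices of these digits. So the points $Y$ on the line form a set of length at most $2(4L+5)h/l$.

All points $Y$ lie in a fixed bounded set. We integrate over the lines, undo the scaling by $l\delta$, and sum over the $O(1/\delta)$ values of $l$. This gives $\operatorname{Vol}(T_{F+\varphi}(E\times S))\le C_0h$, where $C_0$ depends only on $n$, $c$, $P$ and $p$. Choosing $K\ge C_0/\vartheta$ proves iii). □

By iterating, we obtain a null set. Case (a) is treated at the same time.

**Lemma 3.2** *Let $R>0$, $U=\{R<\|x\|<2R\}$ and $0<\eta\le R/2$. There are a compact set $E\subset U$ with $\operatorname{Vol}(U\setminus E)\le\eta$ and a $C^1$ function $\varphi$ with compact support in $U$ such that $\|\nabla\varphi\|_\infty\le\eta$, the gradient $\nabla\varphi$ is $\alpha$-Hölder for every $\alpha<1$, and $T_F(E\times S)$ is null for $F=\frac12\|x\|^2+\varphi$.*

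*Proof.* Put $\eta_j=\eta_0/(j+1)^2$, with $0<\eta_0<1/4$ so small that $4\operatorname{Vol}(U)\sum_j\eta_j\le\eta/2$. Take a grid of side $\delta_0$, fine enough that its cubes contained in $U$ miss a volume of at most $\eta/2$. On each of them, with midpoint $o$, set
$$\varphi_0(x)=\tfrac12(s^{-1}-1)\,\chi_{\eta_0}\big((x-o)/\delta_0\big)\|x-o\|^2,$$
and let $\varphi_0=0$ elsewhere. Then $F_0=\frac12\|x\|^2+\varphi_0$ has focus $(1-s)o$ on the core, and $\|\nabla\varphi_0\|_\infty\le\eta/2$ for small $\delta_0$. Let $E_0$ be the union of the cores.

We shall construct smooth functions $F_j=F_{j-1}+\varphi_j$ and finite disjoint unions of cubes $E_j\subset E_{j-1}$. The function $\varphi_j$ will be supported in $E_{j-1}$, and $F_j$ will have a focus on each cube of $E_j$. Moreover,
$$\operatorname{Vol}(E_j)\ge(1-4\eta_j)\operatorname{Vol}(E_{j-1}),\qquad\sum_{j\ge1}\|\nabla\varphi_j\|_\infty\le\eta/2.$$
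Then $E=\bigcap E_j$ and $\varphi=\sum\varphi_j$ satisfy the volume and gradient bounds. Since $\|\nabla F_j\|\ge R/2$ on $U$, every focus is at distance at least $sR/2$ from its cube. For Hölder continuity we use that the $\alpha$-Hölder seminorm of $\nabla\varphi_j$ is at most
$$2\|\nabla\varphi_j\|_\infty^{1-\alpha}\|\nabla^2\varphi_j\|_\infty^{\alpha}. \tag{3.5}$$

*Case (a).* Let $P$ be a cube of $E_0$, with midpoint $o$ and focus $p$. Choose a unit vector $e$ such that $e^To\ge\|o\|/2$ and $S+\mathbb Re$ is null. If $\delta_0$ is small compared with $sR$, the implicit function theorem provides a 3-Lipschitz function $a$ on $P$ with $a(o)=0$ and
$$\|x-p-a(x)e\|=\|o-p\|.$$

At stage $j$, divide each current cube in $P$ into $2^n$ congruent cubes. On the $\eta_j$-core of each, with midpoint $o'$, move the focus to $p+a(o')e$. The displacement is at most a constant times the side, and the side is at most $2^{-j}\delta_0$. By (3.2),
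$$\|\nabla\varphi_j\|_\infty\le Cj^22^{-j}\delta_0,\qquad\|\nabla^2\varphi_j\|_\infty\le Cj^4,$$
with $C$ independent of $j$ and $\delta_0$. So the gradient bound holds for small $\delta_0$, and the numbers (3.5) are summable.

For $x\in E\cap P$, the foci converge to $p+a(x)e$. Consequently
$$T_F\big((E\cap P)\times S\big)\subset p-\|o-p\|(S+\mathbb Re),$$
which is null. There are finitely many cubes $P$.

*Case (b).* We keep the diameters of the cubes of $E_{j-1}$ below $\eta_jsR/(4L)$, which for $j=1$ is a condition on $\delta_0$. At stage $j$, apply Lemma 3.1 to each of these cubes with $\eta_j$ and a common $\delta<1$. Choose $\vartheta$ so that the compact set $\Lambda_j=T_{F_j}(E_j\times S)$ has volume at most $2^{-j}$. Once $\delta$ is fixed, let $\varrho_j>0$ be such that the closed $\varrho_j$-neighborhood of $\Lambda_j$ has volume at most $2^{1-j}$.

The lemma gives $\|\nabla\varphi_j\|_\infty\le C_j\delta$ and $\|\nabla^2\varphi_j\|_\infty\le C_j$, with $C_j$ independent of $\delta$. We take $\delta$ small enough for the next diameter condition and for
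$$C_j\delta\le2^{-j-1}\min\{\eta,\varrho_1,\dots,\varrho_{j-1}\},\qquad C_j\delta^{1/j}\le2^{-j}.$$
The second inequality makes (3.5) summable for each $\alpha<1$. The first gives the gradient bound and also $\|\nabla F-\nabla F_j\|_\infty\le\varrho_j$. Since $2s\le1$, the set $T_F(E\times S)$ lies in the $\varrho_j$-neighborhood of $\Lambda_j$ for every $j$, and so it is null. □

The next lemma lets us destroy differentiability on this null set.

**Lemma 3.3** *Let $\pi$ be a finite measure on a compact null set $\Lambda$, let $O\supset\Lambda$ be open, and let $\eta>0$. There is an $\eta$-Lipschitz function $\psi$ with compact support in $O$ that is smooth outside $\Lambda$ and nondifferentiable at $\pi$-almost every point.*

*Proof.* Let $\psi_0$ be a 1-Lipschitz function given by (F2). Take a smooth, locally finite partition of unity $\{\phi_i\}_{i\ge1}$ on $\mathbb R^n\setminus\Lambda$ with compact supports. Let $\psi_i$ be a mollification of $\psi_0$ such that, on the support of $\phi_i$,
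$$|\psi_i-\psi_0|\le\min\big\{\operatorname{dist}(\cdot,\Lambda)^2,\ 2^{-i}/(1+\|\nabla\phi_i\|_\infty)\big\}.$$
The function $\psi_0+\sum_i\phi_i(\psi_i-\psi_0)$ is a uniform limit of 4-Lipschitz functions and is smooth outside $\Lambda$. It differs from $\psi_0$ by at most $\operatorname{dist}(\cdot,\Lambda)^2$, so the two are differentiable at the same points of $\Lambda$. Multiply it by a smooth cutoff that has compact support in $O$ and equals one near $\Lambda$, and then by a small positive constant. □

**Lemma 3.4** *Let $R$ and $U$ be as in Lemma 3.2, and let $0<\eta\le\kappa R/2$. There are an $\eta$-Lipschitz function $\Phi$ with compact support in $\{R/2<\|x\|<2R\}$ and a Borel set $\mathcal G\subset U$ with $\operatorname{Vol}(U\setminus\mathcal G)\le\eta$ such that $F=\frac12\|x\|^2+\Phi$ has the following properties:*

*i) outside a compact null set, $\nabla F$ exists and is locally $\alpha$-Hölder for every $\alpha<1$;*

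*ii) for each $x\in\mathcal G$, the function $F$ is differentiable at $x$ and, for $\mu$-almost every $\zeta\in S$, nondifferentiable at $T_F(x,\zeta)$.*

*Proof.* Apply Lemma 3.2 with $\eta/2$, and put $\tilde F=\frac12\|x\|^2+\varphi$. On $E$ we have $\|\nabla\tilde F(x)-x\|\le\kappa\|x\|$, which gives $0.9\|x\|\le\|T_{\tilde F}(x,\zeta)\|\le\|x\|$. The compact null set $\Lambda=T_{\tilde F}(E\times S)$ therefore has an open neighborhood $O\subset\{R/2<\|x\|<2R\}$ of volume at most $\eta/2$.

Let $\pi$ be the image of $\operatorname{Vol}|_E\times\mu|_S$ under $T_{\tilde F}$. Take $\psi$ from Lemma 3.3 with $\eta/2$, and set $\Phi=\varphi+\psi$. Then $F=\tilde F$ near each point of $E\setminus O$, and $F$ is nondifferentiable exactly where $\psi$ is. By Fubini's theorem, we obtain $\mathcal G$ by removing a null set from $E\setminus O$. □

### 3.2. Breakdown with Probability One.

We now place these functions on annuli that shrink to the minimizer. The sampling itself will give each annulus a fixed chance of ending the run.

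**Theorem 3.1** *Suppose that Assumption 2.1 holds, that $\theta_\epsilon\le\theta_\nu$, and that $\mu$ gives positive mass to a Borel set of finite $\mathcal H^{n-1}$ measure. Then there is an admissible coercive function $f$ such that:*

*i) the minimizer $0$ is its only Clarke stationary point;*

*ii) $\nabla f$ is locally $\alpha$-Hölder on $\mathcal D$ for every $\alpha<1$;*

*iii) from every $x_0\ne0$, Algorithm 2.1 breaks down with probability one.*

*Proof.* For $i\ge1$, apply Lemma 3.4 with $R_i=100^{-i}$ and $\eta_i=\kappa e^{-1/R_i}$ to obtain $U_i$, $\Phi_i$ and $\mathcal G_i$. Put
$$F=\tfrac12\|x\|^2+\sum_i\Phi_i,\qquad f=sF.$$
The supports are disjoint and accumulate only at $0$, and
$$\|v-x\|\le\kappa\|x\|\qquad\text{for } x\neq 0,\ v\in\overline\partial F(x). \tag{3.6}$$
Let $\mathcal D$ be the complement of the origin and of the null sets in Lemma 3.4 i). Then $f$ is admissible and coercive, and i) and ii) hold.

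To prove iii), we divide $g_k$, $r_k$, $d_k$ and $\nu_k$ by $s$ and keep their names. The algorithm then works on $F$ with first trial step $s$. Our choice of $s$ and the hypothesis $\theta_\epsilon\le\theta_\nu$ give $\epsilon_k\le\kappa\nu_k$ for all $k$.

*The run before breakdown.* By (3.6),
$$\nu_k\le2\|x_k\|\quad\Longrightarrow\quad\epsilon_k\le2\kappa\|x_k\|\ \text{ and }\ \|g_k-x_k\|\le4\kappa\|x_k\|. \tag{3.7}$$
This applies to every serious step, since then $\nu_k\le\|g_k\|\le(1+\kappa)\|x_k\|$. At such a step $\|d_k\|\le2\|g_k\|$, so on the segment $[x_k,x_k+sd_k]$ all Clarke subgradients of $F$ are within $6\kappa\|g_k\|$ of $\nabla F(x_k)$. The mean value theorem and (2.1) yield
$$F(x_k+sd_k)-F(x_k)\le-s(1-c-12\kappa)\|g_k\|^2\le-\beta s\|g_k\|^2.$$
Thus the first trial is accepted. Writing $x_{k+1}=(1-s)x_k+s(x_k-g_k-r_k\zeta_k)$, we find
$$0.9\|x_k\|\le\|x_{k+1}\|\le(1-\kappa s)\|x_k\|. \tag{3.8}$$

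By (3.7), the step is serious whenever $\nu_k\le\|x_k\|/2$. Hence a run without breakdown has infinitely many serious steps and converges to $0$. After the first serious step, $\nu_k\le2\|x_k\|$ always holds, so the number of consecutive null steps is bounded in terms of $\theta_\nu$. Also $\nu_k\ge\min\{\nu_0,\theta_\nu\|x_k\|/2\}$. With $a=\log\theta_\epsilon/\log\theta_\nu$, it follows that
$$\epsilon_k=\epsilon_0(\nu_k/\nu_0)^a\ge\|x_k\|^a/C\qquad\text{when }\|x_k\|\le1. \tag{3.9}$$

*Crossing one annulus.* Let $i$ be large, so that in particular $4R_i<\|x_0\|$, and drop the index from $R_i$, $\eta_i$, $U_i$ and $\mathcal G_i$. Let $k_i$ be the first index with $\|x_{k_i}\|\le4R$. Let $k_i'$ be the first serious iteration that starts at a point of norm less than $2R$. Barring breakdown, the preceding estimates give
$$\|x_{k_i}\|>3.6R,\qquad1.8R\le\|x_{k_i'}\|<2R,\qquad k_i'<k_i+M,$$
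with $M$ independent of $i$. We condition on the run up to its arrival at $x_{k_i}$.

Write $\hat x_k=x_k/\|x_k\|$. Call the sample of iteration $k$ *outward* if all $u_{kj}$ lie in $\mathcal B(\hat x_k/2,1/8)$. Call it *inward* if this holds for $j\ge2$, while $u_{k1}\in\mathcal B(-\hat x_k/2,1/8)$. Each type has conditional probability $8^{-nm}$.

Suppose that $k\ge k_i$, that $x_k=x_{k_i}$, and that the sample is inward. On the sampling ball $\nabla F(y)=y$. For $y\in\{x_k,x_{k2},\dots,x_{km}\}$,
$$(y-x_{k1})^Tx_{k1}\ge\tfrac38\epsilon_k\|x_k\|-2\epsilon_k^2>0,$$
and so $g_k=x_{k1}$.

Suppose instead that $k_i\le k\le k_i'$ and that the sample is outward. On the sampling ball $\|\nabla F(y)-y\|\le\eta$, and $\eta\le\epsilon_k/100$ for large $i$ by (3.9). Hence
$$\big(\nabla F(x_{kj})-\nabla F(x_k)\big)^T\nabla F(x_k)\ge\big(\tfrac38\epsilon_k-2\eta\big)\|x_k\|-(\epsilon_k+2\eta)\eta>0,$$
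and so $g_k=\nabla F(x_k)$.

Let $\mathcal A$ be the event that every iteration executed from $k_i$ to $k_i'$ has $\zeta_k\in S$, with an inward sample up to and including the first serious step among them, and an outward sample afterwards. The requirement at each iteration is determined by the past. Therefore
$$\mathcal P[\mathcal A]\ge p_*:=\big(8^{-nm}\mu(S)\big)^M.$$
Each $\zeta_k$ is independent of $x_k$. By Lemma 3.4 ii), almost every run in $\mathcal A$ either breaks down at or before $x_{k_i'+1}$, or has $x_{k_i'}\in U\setminus\mathcal G$.

To estimate the second alternative, fix all the $\zeta_k$, and fix which of the iterations from $k_i$ to $k_i'$ are serious. There are at most $2^M$ such patterns. If $k$ is the first serious iteration of the pattern, then on $\mathcal A$ the point $x_{k_i'}$ is obtained from $u_{k1}$ by the map
$$u\mapsto x_{k_i}-s\big(y+(\hat x_{k_i}^Ty)\zeta_k\big),\qquad y=x_{k_i}+\theta_\epsilon^{\,k-k_i}\epsilon_{k_i}u,$$
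followed by fewer than $M$ maps of the form $x\mapsto x-s(x+\|x\|\zeta)$. The first map multiplies distances by at least $s(1-c)\theta_\epsilon^M\epsilon_{k_i}\ge R^a/C$, and each of the others by at least $0.9$. The inverse of the composition is thus $CR^{-a}$-Lipschitz. Since $u_{k1}$ is uniform and independent of the $\zeta$'s, a union bound over the patterns gives
$$\mathcal P\big[\mathcal A\text{ and }x_{k_i'}\in U\setminus\mathcal G\big]\le2^MCR^{-an}\eta,$$
which tends to zero as $i\to\infty$.

By (3.8), $\|x_{k_i'+1}\|>4R_{i+1}$. So for all large $i$, a run that reaches $k_i$ reaches $k_{i+1}$ with conditional probability at most $1-p_*/2$. A run without breakdown reaches every $k_i$, and such runs therefore have probability zero. □

The theorem covers, for instance, the unperturbed method, random sign vectors, perturbations that leave some coordinate unchanged, and Gaussian vectors normalized to a fixed length. The tolerances $\Delta_k$ play no role in it, because the first trial step is always accepted.

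**Observation on a prescribed starting point.** If breakdown must be excluded from *every* $x_0\in\mathcal D$, for every admissible $f$, then $\mu$ must be absolutely continuous. Indeed, let $S$ be any compact null set with $\mu(S)>0$. Choose $v$ with $\|v\|\ge\nu_0$ and $(1-c)\|v\|>\epsilon_0$. Apply Lemma 3.3 to the image of $\mu|_S$ under $\zeta\mapsto x_0-v-\|v\|\zeta$, with $O=\mathbb R^n\setminus\mathcal B(x_0,\epsilon_0)$ and $\eta=\kappa\|v\|$. For $f(x)=v^Tx+\psi(x)$ we get $g_0=v$ and $t_0=1$, so the run breaks down at $x_1$ with probability at least $\mu(S)$. The exceptional null set of starting points in the next section is therefore unavoidable.

## 4. Singular Perturbations That Suffice.

Both positive results rest on one description of a step. Fix $t>0$ and vectors $v_1,\dots,v_m$, which stand for the sampled gradients. Let $g(x)$ be the element of least norm in the convex hull of $\nabla f(x),v_1,\dots,v_m$. Let $\mathcal X$ be the set of points of differentiability at which $g(x)\ne0$. On $\mathcal X$ define
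$$p(x)=x-tg(x),\qquad\rho(x)=t\,\frac{\nabla f(x)^Tg(x)}{\|\nabla f(x)\|}>0,\qquad Q(x)=(p(x),\rho(x)).$$

**Lemma 4.1** *i) Each $x\in\mathcal X$ satisfies at least one of the $m+1$ identities*
$$\|x-p(x)\|=\rho(x),\qquad\|x-p(x)-tv_j/2\|=t\|v_j\|/2\quad(1\le j\le m), \tag{4.1}$$
*whose right-hand sides are positive.*

*ii) Suppose that, for all $t,v_1,\dots,v_m$ and every Borel null set $\mathcal N$,*
$$\mu\{\zeta:\ p(x)-\rho(x)\zeta\in\mathcal N\}=0\qquad\text{for almost every }x\in\mathcal X. \tag{4.2}$$
*Then $\mu$ is safe for $f$.*

*Proof.* If $g=\nabla f(x)$, then $\rho=t\|g\|$, which is the first identity. Otherwise some $v_j$ has positive weight in a convex combination representing $g$. Optimality then gives $v_j^Tg=\|g\|^2$, that is, $\|g-v_j/2\|=\|v_j\|/2$. No $v_j$ vanishes, because $g\neq0$.

For ii), give $x_0$ an everywhere positive density, and suppose that $x_k$ has a density. Then $f$ is almost surely differentiable at $x_k$. Since $\epsilon_k$ takes countably many values, $(x_k,x_{k1},\dots,x_{km})$ has a joint density, and $\zeta_k$ is independent of it. The next iterate is either $x_k$ or $p(x_k)-\rho(x_k)\zeta_k$, with $v_j=\nabla f(x_{kj})$ and one of countably many $t$. By (4.2) and Fubini's theorem, $x_{k+1}$ has a density. By induction, breakdown has probability zero, and this proves the claim for almost every $x_0$. □

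The proof also shows that the iterates almost surely avoid any given null set, such as the complement of $\mathcal D$ for an admissible $f$.

### 4.1. The Sphere.

**Theorem 4.1** *Under Assumption 2.1, the uniform distribution on the sphere $\|\zeta\|=c$ is safe for every admissible $f$ whose gradient is locally Lipschitz on $\mathcal D$.*

*Proof.* By Carathéodory's theorem, $g(x)$ is the projection of the origin onto the affine hull of an affinely independent subfamily of $\nabla f(x),v_1,\dots,v_m$. For each subfamily, this projection is a smooth function of $\nabla f(x)$ as long as independence holds. Hence $\mathcal X\cap\mathcal D$ is a finite union of measurable pieces, on each of which one fixed identity of (4.1) holds and $Q$ agrees with a locally Lipschitz map defined on an open set.

At almost every point of a piece, that map is differentiable and the squared identity can be differentiated. If $DQ(x)=0$ at such a point, we obtain $x-p=0$ or $x-p-tv_j/2=0$, contrary to Lemma 4.1 i). So $DQ(x)e\ne0$ for some vector $e$.

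Consider $\Psi(x,\zeta)=p(x)-\rho(x)\zeta$, with $\zeta$ on the sphere. Its derivatives with respect to $\zeta$ span $\zeta^\perp$. The inner product of $\zeta$ with its derivative along $e$ is
$$\zeta^TDp(x)e-c^2D\rho(x)e.$$
This nonzero affine function of $\zeta$ vanishes only on a set of surface measure zero. Thus $D\Psi$ is surjective at almost every $(x,\zeta)$ with $x$ in the piece. By the coarea formula, the set of such pairs that $\Psi$ maps into a null set has measure zero. This is (4.2). □

### 4.2. A Blurred Sphere.

To remove the smoothness hypothesis, we move the center of the sphere by a random vector that has a very thin support and a decaying Fourier transform.

**Lemma 4.2** *There is a compactly supported probability measure $\sigma$ on $\mathbb R^n$ with*
$$\dim\operatorname{supp}\sigma=0,\qquad|\widehat\sigma(\omega)|\le C/\log(2+\|\omega\|). \tag{4.3}$$
*For each $\alpha\in(0,1/2)$, there is also one with*
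$$\dim\operatorname{supp}\sigma\le4\alpha,\qquad|\widehat\sigma(\omega)|\le C(1+\|\omega\|)^{-\alpha/2}. \tag{4.4}$$

*Proof.* For $j\ge1$ let $\lambda_j=2^{2^j}$. Put $e_j=2^{-j}$ for (4.3) and $e_j=\lambda_j^{-\alpha}$ for (4.4), and let $\ell_j=1/(e_j\lambda_j)\le1$. The Fourier transform of the uniform distribution on $\mathcal B(0,\ell_j)$ has modulus at most $Ce_j$ for $\|\omega\|\ge\lambda_j$.

Draw $N_j=\lceil C2^je_j^{-2}\rceil$ independent points from this ball, and let $\sigma_j$ be their empirical measure. Both Fourier transforms are 1-Lipschitz, and $\mathcal B(0,\lambda_{j+1})$ has an $e_j$-net with at most $(C\lambda_j^3)^n$ points. By Hoeffding's inequality and a union bound, some outcome satisfies
$$|\widehat\sigma_j(\omega)|\le Ce_j\qquad\text{for }\lambda_j\le\|\omega\|\le\lambda_{j+1}.$$

Let $\sigma=\sigma_1*\sigma_2*\cdots$. The decay estimates follow from $|\widehat\sigma|\le|\widehat\sigma_j|$. The support is covered by $N_1\cdots N_j$ balls of radius $\sum_{i>j}\ell_i\le C/\lambda_j$. Finally, $\log(N_1\cdots N_j)/\log\lambda_j$ tends to $0$ in the first case and to $4\alpha$ in the second. □

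Dilating $\sigma$ changes only the constants, so we may assume that its support lies in $\mathcal B(0,c/2)$.

**Theorem 4.2** *Let $\sigma$ be a probability measure on $\mathcal B(0,c/2)$ that satisfies (4.3) if $n\ge3$, and (4.4) if $n=2$. Let $\mu$ be the convolution of $\sigma$ with the uniform distribution on the sphere $\|\zeta\|=c/2$. Under Assumption 2.1, $\mu$ is safe for every locally Lipschitz $f$. Its support has dimension $n-1$ if $n\ge3$, and at most $1+4\alpha$ if $n=2$.*

*Proof.* The support contains a sphere and is a Lipschitz image of the product of a sphere with $\operatorname{supp}\sigma$. This gives the statement on dimension.

We verify (4.2). The set $\mathcal X$ is a countable union of bounded Borel sets on which $\rho\ge\rho_*$ for some $\rho_*>0$. Let $x$ be uniformly distributed on one of them that has positive volume. On this set $Q$ is bounded. Let $W$ be independent of $x$ with law $\sigma$, and put
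$$Z=\big(p(x)-\rho(x)W,\ c\rho(x)/2\big).$$
The law of $p(x)-\rho(x)\zeta$ is that of a uniform point on the random sphere whose center and radius are $Z$. We must show that this law does not charge $\mathcal N$.

*A collision estimate.* If $Q(x)$ is within $d$ of a given point, then by (4.1) the point $x$ is within $2d$ of one of $m+1$ spheres of bounded radius. Hence
$$\mathcal P\big[Q(x)\in\mathcal B(Q_0,d)\big]\le Cd\qquad\text{for all }Q_0\text{ and }d>0. \tag{4.5}$$
The blurring improves this bound on average. Let primes denote independent copies. We claim that, for $0<d<1$,
$$\mathcal P\big[\|Z-Z'\|\le d\big]\le Cd^{3n/4}+Cd\sup_{\|\omega\|\ge\rho_*d^{-1/4}}|\widehat\sigma(\omega)|^2. \tag{4.6}$$

For each interval $I_l=[2ld/c,\,2(l+2)d/c)$, $l\in\mathbb Z$, that contains a value of $\rho(x)$, fix one such value $\rho_l$. Let $\pi_l$ be the law of $p(x)$ restricted to the event $\rho(x)\in I_l$, and let $m_l$ be its mass. Then $\sum_lm_l\le2$.

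If $\|Z-Z'\|\le d$, then $\rho$ and $\rho'$ lie in a common $I_l$, and $p-\rho_lW$ is within $Cd$ of $p'-\rho_lW'$. We bound the indicator of the latter event by a multiple of a Gaussian and use the identity
$$\iint e^{-\|y-y'\|^2/(2d^2)}\,d\lambda(y)\,d\lambda(y')=C_nd^n\int|\widehat\lambda(\omega)|^2e^{-d^2\|\omega\|^2/2}\,d\omega, \tag{4.7}$$
valid for every finite measure $\lambda$. This gives
$$\mathcal P\big[\|Z-Z'\|\le d\big]\le C\sum_ld^n\int|\widehat\pi_l(\omega)|^2\,|\widehat\sigma(\rho_l\omega)|^2e^{-d^2\|\omega\|^2/2}\,d\omega.$$
The region $\|\omega\|\le d^{-1/4}$ contributes at most $Cm_ld^{3n/4}$ to the $l$-th term. On the remaining region, bound $|\widehat\sigma|^2$ by the supremum in (4.6) and apply (4.7) to $\pi_l$. By (4.5), $\pi_l$ gives mass at most $Cd$ to each cube of side $d$, so the left side of (4.7) is at most $Cm_ld$. Summing over $l$ proves (4.6).

*The case $n\ge3$.* By (4.3), the right side of (4.6) is $O(d/\log^2(1/d))$ as $d\to0$. Summing over dyadic values of $d$, we get
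$$\mathbb E\,\|Z-Z'\|^{-1}<\infty. \tag{4.8}$$

Let $\Sigma_\delta(Z)$ be the $\delta$-neighborhood of the sphere $Z$. For small $\delta$,
$$\operatorname{Vol}\big(\Sigma_\delta(Z)\cap\Sigma_\delta(Z')\big)\le C\delta^2/\|Z-Z'\|. \tag{4.9}$$
To check this standard estimate, let $b$ be the distance between the centers. If $b>0$, use as coordinates the distances $R$ and $R'$ to the two centers, and integrate over the rotations about their axis. The volume element becomes $Cb^{-1}h^{n-3}RR'\,dR\,dR'$, where $h$ is the distance to the axis. As $n\ge3$, the volume is at most $C\delta^2/b$. It is also at most $C\delta$, and hence at most $C\delta^2/(b+\delta)$. The intersection is empty unless the radii differ by at most $b+2\delta$, in which case $\|Z-Z'\|\le2(b+\delta)$. This proves (4.9).

By (4.8) and (4.9), the probability densities
$$\mathbb E\big[\mathbf 1_{\Sigma_\delta(Z)}/\operatorname{Vol}(\Sigma_\delta(Z))\big]$$
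are bounded in $L^2$ as $\delta\to0$. As measures, they converge weakly to the law of $p(x)-\rho(x)\zeta$. That law therefore has an $L^2$ density and does not charge $\mathcal N$.

*The case $n=2$.* By (4.4), the right side of (4.6) is $O(d^{1+\alpha/4})$, so $\mathbb E\,\|Z-Z'\|^{-1-\alpha/8}<\infty$. By the energy criterion [15, Chapter 8], every Borel set charged by $Z$ has dimension greater than one. Then (F3) shows that, with probability one, the circle $Z$ meets $\mathcal N$ in a set of length zero.

In both cases (4.2) holds, and Lemma 4.1 applies. □

A set of dimension less than $n-1$ has $\mathcal H^{n-1}$ measure zero. Theorems 3.1 and 4.2 therefore determine the threshold.

**Corollary 4.1** *Suppose that Assumption 2.1 holds and that $\theta_\epsilon\le\theta_\nu$. Among the measures $\mu$ that are safe for every admissible function, the infimum of $\dim\operatorname{supp}\mu$ is $n-1$. It is attained when $n\ge3$, but never by a measure that charges a set of finite $\mathcal H^{n-1}$ measure.*

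## 5. Conclusion.

Under the hypotheses of Corollary 4.1, we have determined how far the dimension of the perturbation of [11] can be reduced. If every starting point in $\mathcal D$ must be covered, the perturbation needs a density. If almost every starting point is enough, one dimension can be saved, up to an arbitrarily small loss in the plane, and no more. The sphere lies on the border: it is safe for locally Lipschitz gradients, yet it can fail with probability one for gradients that are locally Hölder with every exponent below one.

These statements concern exact arithmetic, and the function in Theorem 3.1 is built for the given measure and parameters, including the unit trial step. We have not treated variable metrics, normalized directions or randomized trial steps, nor have we decided whether the infimum in Corollary 4.1 is attained when $n=2$.
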